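\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}

\title{The Max-Min Problem for Stochastic Interpolants\\ Has No Spurious Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albergo and Vanden-Eijnden proposed to compute optimal transport by minimizing their quadratic objective over the velocity field and maximizing it over the interpolant. Their guarantee concerns global maximizers, whereas the objective is not concave in the interpolant and training only makes gradients small. We show that small gradients are enough. If the base density has convex support, every continuously differentiable critical point of the max-min problem is the optimal transport, for any target and in any dimension. No gradient structure or convexity is imposed on the velocity. Both are forced by the independence of the two endpoints. For a Gaussian base we prove a global error bound. One Euler step of the learned velocity differs from the Brenier map by at most a constant times the norm of the gradients, and the excess kinetic energy is at most quadratic in that norm. These powers are optimal, and no regularity of the target or of the Brenier map is assumed. The constant is polynomial in the Lipschitz constants of the model, and it is independent of the dimension $d$ when gradients are measured in $L^d$. Examples show that neither independence nor convexity of the support can be dropped.
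\end{abstract}

\section{Introduction}
\label{sec:intro}

A flow-based generative model turns samples of a base distribution $\rho_0$ into samples of a target $\rho_1$ by integrating an ordinary differential equation $\dot X_t=v_t(X_t)$ over $t\in[0,1]$. Many velocity fields achieve this. The one with least kinetic energy has straight trajectories, so that one Euler step integrates it exactly, and its time-one map is the optimal transport map $T$ \citep{brenier,bb}. Simulation-free training \citep{av,liu,lipman} does not produce this field in general, nor even the map $T$ \citep{ls}.

Albergo and Vanden-Eijnden \citep{av} proposed a way to reach it. They join independent samples $x_0\sim\rho_0$ and $x_1\sim\rho_1$ by an interpolant,
\begin{equation}
x_t=I_t(x_0,x_1),\qquad I_0(x_0,x_1)=x_0,\qquad I_1(x_0,x_1)=x_1,
\end{equation}
and consider the problem
\begin{equation}
\label{eq:G}
\max_I\min_{\hat v}G(I,\hat v),\qquad
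G(I,\hat v)=\E\int_0^1\big(|\hat v_t(x_t)|^2-2\,\partial_tI_t\cdot\hat v_t(x_t)\big)\,dt .
\end{equation}
They show that a global maximizer gives the optimal transport when the optimal path of densities is regular enough, and they leave further study of \eqref{eq:G} open. The scheme is attractive because every interpolant has the correct endpoints, so errors in the maximization never bias the target.

A theorem about global maximizers says little about what training finds. The objective is not concave in $I$, and there is a natural reason to expect bad critical points: moving the sample paths straightens the flow, and a straight flow need not be optimal. We show that such critical points do not occur. Our \textbf{main contributions} are the following.

\begin{itemize}[leftmargin=0.15in]
\item Every $C^1$ critical point of \eqref{eq:G} is the optimal transport, provided the base has convex support (Theorem~\ref{th:exact}). The target is any distribution with finite second moment.
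\item For a Gaussian base, the two gradients of $G$ at \emph{any} Lipschitz pair $(I,\hat v)$ control the distance from the learned map to $T$ and the excess kinetic energy, with optimal powers (Theorem~\ref{th:quant}). This gives a global Polyak--{\L}ojasiewicz inequality, and hence geometric convergence of ascent methods as long as their iterates remain uniformly Lipschitz (Corollary~\ref{cor:ascent}).
\item The error bound rests on a rigidity estimate for Brenier maps (Proposition~\ref{th:rigid}). A Lipschitz map that is nearly a gradient, and whose straight trajectories nearly avoid each other, is nearly cyclically monotone.
\item If the velocity is restricted to a class that cannot fit the data, stationarity in a surjective interpolant still forces the learned map to be the gradient of a convex function, and yields an oracle inequality (Proposition~\ref{th:class}).
\item Spurious critical points do exist for deterministic couplings and for bases with nonconvex support (Section~\ref{sec:examples}).
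\end{itemize}

\subsection{Related works}

\textbf{Optimizing the interpolant.} Problem \eqref{eq:G} is the subject of \citep[Proposition 2]{av}. Variants have been formulated for Schr\"odinger bridges \citep{abv} and for more general actions \citep{wlf}. These works identify the global solutions. We know of no earlier result on the other critical points of \eqref{eq:G}, or on its approximate critical points. Tsimpos, Sharp and Marzouk \citep{tsm} study which processes with independent endpoints have straight flows. They construct such processes for Gaussians and rule them out, for Lipschitz velocities, when the marginals have well-separated modes. Exact critical points may therefore fail to exist, which is one reason to want a quantitative statement.

\textbf{Rectification and minibatch couplings.} Iterated rectification \citep{liu} stops at any straight coupling, optimal or not. Liu \citep{liuot} adds the constraint that the velocity be a gradient. Hertrich, Chambolle and Delon \citep{hcd} show that the resulting fixed points are optimal under smoothness and support conditions, and can fail to be otherwise. Chambolle and Hertrich \citep{ch} combine rectification with minibatch couplings \citep{pooladian,tong}. They show that limits are $N$-cyclically monotone for batch size $N$, and optimal under a gradient constraint and a support condition. Kornilov et al.\ \citep{ofm} restrict the velocity to fields generated by convex potentials. These optimality results build the gradient structure into the model, and the descent scheme of \citep{aht} removes the curl by an explicit Helmholtz projection. In \eqref{eq:G} the gradient structure is a consequence of stationarity.

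\textbf{Error bounds.} Proposition 3 of \citep{av} bounds the error in the generated \emph{distribution} by the regression error. Theorem~\ref{th:quant} bounds the error in the \emph{map}. The stability estimates of \citep{gigli,manole} compare an optimal map with the gradient of a function known to be smooth and convex. Here that convexity has to be derived, approximately, from averaged residuals.

\textbf{Tools.} Lemma~\ref{lem:var} is the classical formula for the derivative of an action with respect to its endpoints, and Lemma~\ref{lem:local} is a discrete, perturbed form of the Weierstrass argument for fields of extremals \citep{gf}. Bounding two-point quantities by maximal functions follows \citep{hajlasz,cdl}. The last step in the proof of Theorem~\ref{th:quant} adapts the stability argument of \citep{gigli,manole}.

\subsection{Notations and assumptions}
\label{sec:notation}

Both $\rho_0$ and $\rho_1$ are probability measures on $\R^d$ with finite second moments. The base $\rho_0$ has a density that is continuous and positive on an open set $\Omega$ and vanishes outside it. We write $T$ for the Brenier map from $\rho_0$ to $\rho_1$, so that $W_2^2=\E|T(x_0)-x_0|^2$ is the squared Wasserstein distance. The standard Gaussian density is $\gamma$.

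An interpolant is a Borel map such that $(t,x_0)\mapsto I_t(x_0,x_1)$ is $C^1$ on $[0,1]\times\Omega$ for $\rho_1$-almost every $x_1$, and $\E\int_0^1|\partial_tI_t|^2dt<\infty$. Let $\rho_t$ be the law of $x_t$. The velocity and kinetic energy of the interpolant are
\begin{equation}
v_t(x)=\E[\partial_tI_t\mid x_t=x],\qquad A(I)=\E\int_0^1|v_t(x_t)|^2dt .
\end{equation}
The norm $\|\cdot\|_p$ is the $L^p$ norm over $t\in[0,1]$ and all random variables present. Velocity fields inside it are evaluated at $(t,x_t)$, and functions on the base space at $x_0$. Completing the square gives $G(I,\hat v)=\|\hat v-v\|_2^2-A(I)$, and $A(I)\ge W_2^2$ by \citep{bb}. Jacobians are $(\nabla\hat v)_{ij}=\partial_j\hat v_i$, and $\nabla I_t$ is the Jacobian in $x_0$.

\section{Critical Points and Optimal Transport}
\label{sec:main}

The gradient of $G$ in $\hat v$ is $2(\hat v-v)$. For the gradient in $I$, perturb the paths while keeping their endpoints fixed, and integrate by parts in time. This gives $\delta G=2\,\E\int_0^1F_t\cdot\delta I_t\,dt$, where
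\begin{equation}
\label{eq:F}
F_t=\frac{d}{dt}\big[\hat v_t(x_t)\big]+\nabla\hat v_t(x_t)^{\top}\big(\hat v_t(x_t)-\partial_tI_t\big).
\end{equation}
We call $F$ the \emph{force}. It can be evaluated on samples without solving a differential equation.

\begin{definition}
A pair $(I,\hat v)$ with $\hat v\in C^1([0,1)\times\R^d;\R^d)$ is a \emph{critical point} if, for almost every $t$, we have $\hat v_t(x_t)=v_t(x_t)$ and $F_t=0$ almost surely.
\end{definition}

\begin{theorem}
\label{th:exact}
Let $\Omega$ be convex and let $(I,\hat v)$ be a critical point. Then $\id+\hat v_0=T$ $\rho_0$-almost everywhere, and
\[
\rho_t=\big((1-t)\,\id+tT\big)_\sharp\rho_0,\qquad A(I)=W_2^2 .
\]
In particular $I$ is a global maximizer of \eqref{eq:G}. Conversely, if $A(I)=W_2^2$ and $v$ has a version in $C^1([0,1)\times\R^d;\R^d)$, then $(I,v)$ is a critical point.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. We note the following.

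\begin{itemize}[leftmargin=0.15in]
\item The velocity needs no growth condition and may be singular at $t=1$, as it is when the target has no density.
\item The interpolant need not be invertible in $x_0$ or continuous in $x_1$. It may also depend on an independent latent variable, which the proofs then fix together with $x_1$.
\item We have $-A(I')\le G(I',v)$ for all $I'$, with equality at $I'=I$. So wherever both sides have a derivative at $I$, the derivatives agree, and $2F$ is also the gradient of the reduced objective $\min_{\hat v}G=-A$.
\item The proof works for any coupling of $(x_0,x_1)$ that dominates $\lambda\,\rho_0\otimes\rho_1$ for some $\lambda>0$. An arbitrarily small fraction of independent pairs is therefore enough. Theorem~\ref{th:quant} also extends to this case, with $\Lambda$ replaced by $\lambda^{-1/p}\Lambda$.
\end{itemize}

The mechanism has three parts.

\textbf{The mean force straightens the flow.} Let $a=\partial_t\hat v+(\nabla\hat v)\hat v$ be the acceleration of the flow and $\omega=\nabla\hat v-\nabla\hat v^{\top}$ its vorticity. Then \eqref{eq:F} reads
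\begin{equation}
\label{eq:lorentz}
F_t=a_t(x_t)+\omega_t(x_t)\big(\partial_tI_t-\hat v_t(x_t)\big).
\end{equation}
If $\hat v=v$, the second term has conditional mean zero given $x_t$. Hence $F=0$ implies $a=0$.

\textbf{Independence removes the vorticity.} Consider the contribution of a single path to $-G/2$, up to time $s$:
\begin{equation}
\label{eq:S}
S_s(x_0,x_1)=\int_0^s\big(\hat v_t(I_t)\cdot\partial_tI_t-\tfrac12|\hat v_t(I_t)|^2\big)\,dt .
\end{equation}
Fix $x_1$ and move $x_0$. Because the endpoints are independent, all the resulting paths occur in the objective, so the force vanishes along each of them. The derivative of $S_1$ then reduces to a boundary term, $\nabla_{x_0}S_1=-\hat v_0(x_0)$. Thus $\hat v_0$ is a gradient.

\textbf{Non-crossing gives convexity.} The lines $x+t\hat v_0(x)$ are trajectories of a $C^1$ field, so $\Id+t\nabla\hat v_0$ is invertible for $t<1$. This matrix is symmetric and starts at the identity, so it stays positive definite. Therefore $\id+\hat v_0$ is the gradient of a convex function.

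\subsection{A global error bound}

Training never reaches an exact critical point. The next result applies to every Lipschitz pair, whether or not it is close to the optimum and whether or not an optimum exists.

\begin{theorem}
\label{th:quant}
There is a universal constant $C$ with the following property. Let $\rho_0=\gamma$, and let $\rho_1$ have a finite second moment. Let $I_t$ be $\Lambda$-Lipschitz in $x_0$, and let $\hat v\in C^1([0,1]\times\R^d;\R^d)$ be $K$-Lipschitz in $x$, uniformly in the other variables. For $2\le p<\infty$ set
\[
\varepsilon=(1+\Lambda)\|F\|_p+\|\hat v-v\|_p .
\]
Then
\begin{equation}
\label{eq:main}
\|\id+\hat v_0-T\|_2+\big(A(I)-W_2^2\big)^{1/2}\le(2+K)^{C(1+d/p)}\,\varepsilon .
\end{equation}
The same bound holds with the time-one flow map of $\hat v$ in place of $\id+\hat v_0$, after adding $e^K\|\hat v-v\|_2$ to the right-hand side.
\end{theorem}

The proof is in Appendices~\ref{app:rigid} and~\ref{app:quant}. The first two parts of the mechanism are stable under small errors. The third is the difficulty, because \eqref{eq:main} involves only averaged residuals while cyclical monotonicity concerns pairs of distant points. We prove approximate convexity for each pair at the scale of its separation, and control the errors by a weighted maximal function.

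For $p=\max(d,2)$ the constant is a fixed power of $2+K$, independent of the dimension. Since $-G(I,\hat v)=A(I)-\|\hat v-v\|_2^2$, the value of the objective estimates $W_2^2$ with an error quadratic in $\varepsilon$. For $p=2$ and $\hat v=v$, the bound is a Polyak--{\L}ojasiewicz inequality \citep{polyak}, with the usual consequence.

\begin{corollary}
\label{cor:ascent}
Let $I^0,I^1,\dots$ be interpolants with velocities $v^k$ and forces $F^k$. Suppose that $(I^k,v^k)$ satisfies the hypotheses of Theorem~\ref{th:quant} with constants $\Lambda_k,K_k$, and that
$A(I^{k+1})\le A(I^k)-\tau_k\|F^k\|_2^2$ with $\tau_k\ge0$. Then
\[
A(I^n)-W_2^2\le\big(A(I^0)-W_2^2\big)\exp\Big(-\sum_{k<n}\frac{\tau_k}{(1+\Lambda_k)^2(2+K_k)^{C(d+2)}}\Big).
\]
\end{corollary}

Indeed, \eqref{eq:main} bounds $\|F^k\|_2^2$ from below by a multiple of $A(I^k)-W_2^2$, and $1-u\le e^{-u}$.

\subsection{Restricted classes of velocities}

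In practice $\hat v$ ranges over a class that may not contain $v$. Call a $C^1$ field on $[0,1]\times\R^d$ an \emph{optimal field} if its acceleration and vorticity vanish everywhere. Kornilov et al.\ \citep{ofm} impose this structure through their parametrization. Stationarity in the interpolant produces it without any constraint.

\begin{proposition}
\label{th:class}
Let $\Omega=\R^d$, and let $x_0\mapsto I_t(x_0,x_1)$ be onto $\R^d$ for all $t<1$ and $\rho_1$-almost every $x_1$. Let $\mathcal V$ be any set of $C^1$ fields on $[0,1]\times\R^d$ that are $K$-Lipschitz in $x$. If $\hat v\in\mathcal V$ and $F=0$, then $\hat v$ is an optimal field, and its flow map $\id+\hat v_0$ is the gradient of a convex function. If $\hat v$ also minimizes $G(I,\cdot)$ over $\mathcal V$, then
\[
\|\id+\hat v_0-T\|_2\le(1+K)\,\|\id+u_0-T\|_2\qquad\text{for every optimal field }u\in\mathcal V .
\]
\end{proposition}

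The proof is in Appendix~\ref{app:class}.

\section{Examples and Sharpness}
\label{sec:examples}

We use the interpolant construction of \citep[Appendix D]{av}. Let $\Theta:\R^d\to\Omega$ be a Lipschitz diffeomorphism and $\rho_0=\Theta_\sharp\gamma$. Let $U$ be a smooth Lipschitz map such that $Y_t=(1-t)\id+tU$ is a diffeomorphism of $\R^d$ for all $t\in[0,1]$, and let $\rho_1=U_\sharp\rho_0$. For a smooth schedule $\beta_t$ going from $0$ to $\pi/2$, put
\[
\zeta_t=\cos\beta_t\;\Theta^{-1}(x_0)+\sin\beta_t\;\Theta^{-1}(U^{-1}(x_1)),\qquad \xi_t=\Theta(\zeta_t),\qquad I_t=Y_t(\xi_t).
\]
The Gaussian vector $\dot\zeta_t$ is centered and independent of $\zeta_t$. Hence $v_t=(U-\id)\circ Y_t^{-1}$, which has zero acceleration and flow map $U$. Take $\hat v=v$. Since $\nabla Y_t^{\top}\omega_t(Y_t)\nabla Y_t=\nabla U-\nabla U^{\top}$, formula \eqref{eq:lorentz} becomes
\begin{equation}
\label{eq:exF}
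F_t=\big[\nabla Y_t^{-\top}(\nabla U-\nabla U^{\top})\big](\xi_t)\,\dot\xi_t .
\end{equation}
In particular, critical points exist whenever the base is Gaussian and $T$ is smooth and bi-Lipschitz.

\subsection{Rotations of a Gaussian}

Let $d=2$ and $\Theta=\id$, and let $U$ be the rotation by an angle $\vartheta\in(0,\pi)$. Then $\rho_1=\gamma$ and $T=\id$. Choose $\beta_t=\pi/2$ for $t\ge1/4$. For $t\le 1/4$ we have $\|\nabla Y_t^{-1}\|\le2$, so
\[
\|U-T\|_2=A(I)^{1/2}=2\sqrt2\sin(\vartheta/2),\qquad |F_t|\le4\sin\vartheta\,|\dot\zeta_t|,\qquad \Lambda=1,\qquad K=2\tan(\vartheta/2).
\]
Letting $\vartheta\to0$ shows that the power of $\varepsilon$ in \eqref{eq:main} cannot be increased for either term. Letting $\vartheta\to\pi$ shows that the constant must grow at least linearly in $K$.

Now replace the independent coupling by $x_1=U(x_0)$ and interpolate linearly. The densities and the velocity are unchanged, but $\partial_tI_t=v_t(x_t)$, so $F=0$ by \eqref{eq:lorentz}. This critical point is not optimal. Theorem~\ref{th:exact} thus fails for general couplings.

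\subsection{A vortex outside the support}

Let $d=2$ and $U(x)=x+\kappa\,\chi(|x|)\,x^\perp/|x|^2$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. For small $\kappa>0$ the map $U-\id$ is a contraction, so each $Y_t$ is a diffeomorphism. Let $\Omega$ be the slit annulus
\[
\{1<|x|<2,\ |\arg x|<\pi-\iota\}.
\]
Let the radius and the angle be independent and uniform under $\rho_0$, with $\Theta$ built from the Gaussian distribution function in each of these coordinates.

The Jacobian of $U$ is symmetric on $\Omega$, so \eqref{eq:exF} gives a critical point. Its energy is $A(I)=\kappa^2\,\E|x_0|^{-2}=\kappa^2/2$. For $\iota=0$ both marginals are rotation invariant, and the radial map $r\mapsto(r^2+\kappa^2/r^2)^{1/2}$ shows that $W_2^2\le\kappa^4/4$. Since $W_2$ is continuous in $\iota$, the ratio $A(I)/W_2^2$ can be made arbitrarily large with $\iota>0$. Convexity in Theorem~\ref{th:exact} therefore cannot be weakened to simple connectedness.

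\section{Discussion, Challenges, and Future work}

Independent endpoints are often regarded as a drawback, because they make sample paths cross the flow. In \eqref{eq:G} these crossings are what allow the gradient to detect vorticity. A path that follows a straight flow feels no force, however far that flow is from optimal.

Several questions remain open. Corollary~\ref{cor:ascent} is conditional: we do not prove that a particular algorithm keeps $K$ and $\Lambda$ bounded, and this cannot be expected when $T$ is discontinuous. Our gradients are taken in function space, so a small parametric family of interpolants can have additional critical points. Theorem~\ref{th:quant} still applies at those points, with the full force \eqref{eq:F}. Finally, we prove the error bound only for a Gaussian base, and we do not know whether its exponential dependence on $d$ at $p=2$ is necessary.

\appendix
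\numberwithin{equation}{section}

\section{Background and the first variation}
\label{app:background}

We use three published results.

\begin{itemize}[leftmargin=0.15in]
\item \emph{Brenier's theorem} \citep[Theorem 2.12]{villani}. The optimal coupling of $\rho_0$ and $\rho_1$ is unique and is induced by $T$. Up to $\rho_0$-null sets, $T$ is the only gradient of a convex function that pushes $\rho_0$ to $\rho_1$.
\item \emph{The superposition principle} \citep[Theorem 8.2.1]{ags}. Let a weakly continuous curve of probability measures solve $\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0$, with $\int_0^1\!\int|v_t|^2d\rho_t\,dt<\infty$. Then there is a random absolutely continuous curve $X$ with $X_t\sim\rho_t$ for all $t$ and $\dot X_t=v_t(X_t)$ for almost every $t$.
\item \emph{The maximal inequality} \citep[Chapter I]{stein}. Write $\langle f\rangle_B$ for the Lebesgue average of $f$ over a ball $B$, and $Mf(z)=\sup_{R>0}\langle|f|\rangle_{B(z,R)}$. Then $\|Mf\|_{L^2(\R^d)}\le C_0^d\|f\|_{L^2(\R^d)}$ for a universal constant $C_0$.
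\end{itemize}

Differentiating $\E f(x_t)$ for test functions $f$ shows that the pair $(\rho_t,v_t)$ of any interpolant solves the continuity equation, and $A(I)<\infty$ by Jensen's inequality. From now on $X$ denotes the resulting random curve. Then
\begin{equation}
\label{eq:action}
A(I)=\E|X_1-X_0|^2+\E\int_0^1|\dot X_t-(X_1-X_0)|^2dt .
\end{equation}
We also write
\[
w=\hat v_0,\qquad U=\id+w,\qquad Y_t=\id+tw .
\]
Given $x_t$, the force is affine in $\partial_tI_t$. Its conditional mean is therefore
$\bar F=\partial_t\hat v+(\nabla\hat v)v+\nabla\hat v^{\top}(\hat v-v)$. By the chain rule, for almost every $t$,
\begin{equation}
\label{eq:chain}
\frac{d}{dt}\hat v_t(X_t)=\big[\bar F_t-\nabla\hat v_t^{\top}(\hat v_t-v_t)\big](X_t).
\end{equation}

\begin{lemma}
\label{lem:var}
Fix $x_1$ such that $(t,x_0)\mapsto I_t(x_0,x_1)$ is $C^1$, and let $\hat v$ be $C^1$ on $[0,s]\times\R^d$. Then $S_s(\cdot,x_1)$, defined in \eqref{eq:S}, is $C^1$ on $\Omega$, and
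\begin{equation}
\label{eq:var}
\nabla_{x_0}S_s=\nabla I_s^{\top}\hat v_s(I_s)-w(x_0)-\int_0^s\nabla I_t^{\top}F_t\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\partial_t\nabla I_t$ exists and is continuous. Let $J_t=(\nabla I_t)e$ for a fixed vector $e$. The derivative of $S_s$ in the direction $e$ is
\[
\int_0^s\Big((\nabla\hat v_tJ_t)\cdot(\partial_tI_t-\hat v_t)+\hat v_t\cdot\dot J_t\Big)dt=\big[\hat v_t\cdot J_t\big]_0^s-\int_0^sJ_t\cdot F_t\,dt ,
\]
with $\hat v_t$ evaluated at $I_t$. Since $J_0=e$, this is \eqref{eq:var}.

In general, mollify $I$ in $x_0$ with a symmetric kernel, which preserves $I_0=x_0$. The functions $I$, $\partial_tI$ and $\nabla I$ then converge locally uniformly. So do $S_s$ and the right-hand side of \eqref{eq:var}, which involve no other derivatives of $I$. The formula passes to the limit.
\end{proof}

\section{Proof of Theorem~\ref{th:exact}}
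\label{app:exact}

Let $(I,\hat v)$ be a critical point.

\textbf{Step 1: the flow is straight.} We have $\bar F_t=0$ and $\hat v_t=v_t$ $\rho_t$-almost everywhere, for almost every $t$. By \eqref{eq:chain}, $\hat v_t(X_t)$ is constant on $[0,1)$, so $X_t=Y_t(X_0)$. Consequently $\rho_t=(Y_t)_\sharp\rho_0$ for all $t\in[0,1]$, and
\begin{equation}
\label{eq:const}
\E|\hat v_t(x_t)|^2=\E|w(x_0)|^2=A(I)\qquad(t<1).
\end{equation}
Moreover
\begin{equation}
\label{eq:straight}
\hat v_t(x+tw(x))=w(x)\qquad(t<1)
\end{equation}
for $\rho_0$-almost every $x$, and hence by continuity for every $x\in\Omega$.

\textbf{Step 2: $\nabla w$ is symmetric.} Take times $s_n\uparrow1$. By Fubini's theorem, \eqref{eq:const} and Fatou's lemma, we can fix $x_1$ and pass to a subsequence so that:
\begin{itemize}[leftmargin=0.15in]
\item $I(\cdot,x_1)$ is $C^1$ on $[0,1]\times\Omega$;
\item $F_t(x_0,x_1)=0$ for almost every $(t,x_0)$, and hence on all of $[0,1)\times\Omega$;
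\item the functions $x_0\mapsto\hat v_{s_n}(I_{s_n}(x_0,x_1))$ are bounded in $L^2(\rho_0)$.
\end{itemize}
This is the only place where independence is used. Lemma~\ref{lem:var} gives
\[
w=-\nabla_{x_0}S_{s_n}+\nabla I_{s_n}^{\top}\hat v_{s_n}(I_{s_n}).
\]
Now $\nabla I_{s_n}\to\nabla I_1=0$ locally uniformly, and $\rho_0$ is locally bounded below on $\Omega$. So the last term tends to zero in $L^2_{\rm loc}(\Omega)$. Thus $w$ is a limit of gradients, and $\nabla w$ is symmetric on $\Omega$.

\textbf{Step 3: convexity.} Differentiating \eqref{eq:straight} in $x$ gives
\begin{equation}
\label{eq:inverse}
\big(\Id-t\nabla\hat v_t(Y_t(x))\big)\big(\Id+t\nabla w(x)\big)=\Id\qquad(x\in\Omega,\ t<1).
\end{equation}
Hence the symmetric matrix $\nabla w(x)$ has no eigenvalue below $-1$, and $\nabla U$ is positive semidefinite. As $\Omega$ is convex, $U$ is the gradient of a convex function on $\Omega$. Since $U_\sharp\rho_0=\rho_1$, Brenier's theorem gives $U=T$. Then \eqref{eq:const} gives $A(I)=W_2^2$.

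\textbf{The converse.} Suppose $A(I)=W_2^2$, and let $\hat v$ be a $C^1$ version of $v$. By \eqref{eq:action}, $X$ is straight and $X_1=T(X_0)$. So $\hat v_t(X_t)=T(X_0)-X_0$ for all $t<1$. It follows that $w=T-\id$ almost everywhere on $\Omega$, that $\nabla w$ is symmetric there, and that \eqref{eq:straight} holds. Differentiating \eqref{eq:straight} in $t$ gives $a_t=0$ on $Y_t(\Omega)$, and \eqref{eq:inverse} gives $\omega_t=0$ on the same set. This set carries $\rho_t$, so $F=0$ by \eqref{eq:lorentz}. \hfill$\square$

\section{A rigidity estimate for Brenier maps}
\label{app:rigid}

In this appendix $w:\R^d\to\R^d$ is any $K$-Lipschitz map, $Y_t=\id+tw$, and $L=1+K$. For a function $\psi$ define
\[
D_\psi(x',x)=\tfrac12|x'-x|^2+\psi(x')-\psi(x)-w(x)\cdot(x'-x).
\]
If $w=\nabla\psi$, this is the Bregman divergence of $\frac12|x|^2+\psi$.

\begin{proposition}
\label{th:rigid}
Let $2\le p<\infty$, $\phi\in C^1(\R^d)$, and $0\le g\in L^p(\gamma)$. Suppose that for all $\xi,\xi'\in\R^d$ and $t\in[0,1]$,
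\begin{equation}
\label{eq:hyp}
|w(\xi)-\nabla\phi(\xi)|\le g(\xi),\qquad
|\xi-\xi'|\le L\,|Y_t(\xi)-Y_t(\xi')|+g(\xi)+g(\xi').
\end{equation}
Then there is a function $h$ with $\|h\|_{L^p(\gamma)}\le(2L)^{C_1(1+d/p)}\|g\|_{L^p(\gamma)}$, where $C_1$ is universal, such that
\begin{equation}
\label{eq:rigid}
D_\phi(x',x)\ge\frac{|x'-x|^2}{16L^2}-h(x)^2-h(x')^2\qquad\text{for all }x,x'\in\R^d .
\end{equation}
\end{proposition}

Subtracting a constant vector from $w$, and the corresponding linear function from the potential, changes neither $D$ nor \eqref{eq:hyp}. We use this freedom in both proofs below. We first treat errors that are uniformly small at the scale of the pair.

\begin{lemma}
\label{lem:local}
Let $r=|x'-x|>0$ and $0\le\eta\le r/(40L^4)$. Let $\psi$ be $C^1$, and suppose that for all $\xi,\xi'\in B=\bar B(x,3Lr)$ and $t\in[0,1]$,
\begin{equation}
\label{eq:hyploc}
|w(\xi)-\nabla\psi(\xi)|\le\eta,\qquad|\xi-\xi'|\le L\,|Y_t(\xi)-Y_t(\xi')|+2\eta .
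\end{equation}
Then $D_\psi(x',x)\ge r^2/(8L^2)$.
\end{lemma}

\begin{proof}
We may assume $x=0$ and $w(0)=0$, so that $Y_t(0)=0$. By \eqref{eq:hyploc}, every zero in $B$ of the map $\xi\mapsto Y_t(\xi)-(1-t)x'$ satisfies $|\xi|\le Lr+2\eta<3Lr$. These maps therefore form a homotopy with no zeros on $\partial B$. At $t=0$ the Brouwer degree is one, so there is a zero for every $t\in[0,1]$.

Let $N=\lceil4L^4\rceil\le5L^4$ and $t_k=k/N$. Choose zeros $\xi_k$ at the times $t_k$, with $\xi_0=x'$ and $\xi_N=0$. Put
\[
w_k=w(\xi_k),\qquad q_k=|x'+w_k|,\qquad d_k=|\xi_{k+1}-\xi_k|,\qquad P_k=\psi(\xi_k)+\tfrac12t_k|w_k|^2 .
\]
Since $Y_{t_{k+1}}(\xi_{k+1})-Y_{t_{k+1}}(\xi_k)=-(x'+w_k)/N$, we have
\begin{equation}
\label{eq:dk}
d_k\le Lq_k/N+2\eta .
\end{equation}
From $\xi_k=(1-t_k)x'-t_kw_k$ we obtain the identity
\[
w_k\cdot(\xi_{k+1}-\xi_k)+\tfrac12t_{k+1}|w_{k+1}|^2-\tfrac12t_k|w_k|^2=\frac{r^2-q_k^2}{2N}+\tfrac12t_{k+1}|w_{k+1}-w_k|^2 .
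\]
Also $\psi(\xi_{k+1})-\psi(\xi_k)\le w_k\cdot(\xi_{k+1}-\xi_k)+\eta d_k+\frac12Kd_k^2$. Using $\eta d_k\le\frac12(\eta^2+d_k^2)$ and $1+K+K^2\le L^2$, and then \eqref{eq:dk} and $N\ge4L^4$, we find
\[
P_{k+1}-P_k\le\frac{r^2-q_k^2}{2N}+\tfrac12L^2d_k^2+\tfrac12\eta^2\le\frac{r^2}{2N}-\frac{q_k^2}{4N}+5L^2\eta^2 .
\]
Let $Q=\frac1N\sum_{k<N}q_k^2$. Since $P_0=\psi(x')$ and $P_N=\psi(0)$, summing gives
\[
D_\psi(x',0)=\tfrac12r^2+P_0-P_N\ge\frac Q4-5NL^2\eta^2\ge\frac Q4-\frac{r^2}{64L^2}.
\]
Finally, \eqref{eq:dk} gives $r\le\sum_kd_k\le L\sqrt Q+r/4$. So $Q\ge9r^2/(16L^2)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{th:rigid}]
\textbf{Step 1: a weighted maximal function.} Set $\theta=10^{-3}L^{-3}$ and $\delta=10^{-6}L^{-10}$, and define
\[
m=\Big(4^d\,\gamma^{-1/2}\,M\big(g^{p/2}\gamma^{1/2}\big)\Big)^{2/p},\qquad h=\sqrt{5L}\;\delta^{-1-2d/p}\,m .
\]
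The maximal inequality gives $\|m\|_{L^p(\gamma)}\le(4C_0)^{2d/p}\|g\|_{L^p(\gamma)}$, so $h$ has the required norm. By Jensen's inequality, every ball $B\subset B(z,R)$ of radius $\sigma$ satisfies
\begin{equation}
\label{eq:avg}
\langle g\rangle_B\le\bigg[\Big(\frac{R}{4\sigma}\Big)^d\Big(\frac{\gamma(z)}{\inf_B\gamma}\Big)^{1/2}\bigg]^{2/p}m(z).
\end{equation}

Fix two distinct points, labeled so that $|x'|\le|x|$. We will bound both $D_\phi(x',x)$ and $D_\phi(x,x')$. Let $r=|x-x'|\le2|x|$ and $\bar m=\max(m(x),m(x'))$. We may assume that $\bar m$ is finite, and that $w(x)=0$. Then $|w|\le2Kr$ on $\bar B(x,2r)$.

\textbf{Step 2: balls shifted toward the origin.} Let $\pi_\sigma(z)=(1-\sigma/|z|)_+\,z$, with $\pi_\sigma(0)=0$. This is the proximal map of $\sigma|\cdot|$. It is $1$-Lipschitz in $z$ and in $\sigma$, and $|\pi_\sigma(z)|=(|z|-\sigma)_+$. The ball $B_\sigma(z)=B(\pi_\sigma(z),\sigma)$ lies in $B(z,2\sigma)\cap B(0,\max(|z|,\sigma))$. We claim that
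\begin{equation}
\label{eq:inner}
\langle g\rangle_{B_\sigma(z)}\le\bar m\qquad\text{for }z\in\{x,x'\}\text{ and }0<\sigma\le|x| .
\end{equation}
If $\sigma\le\max(|z|,\sqrt{2d})$, apply \eqref{eq:avg} at $z$ with $R=2\sigma$. The ratio of densities is at most $e^d$, and $2^{-d}e^{d/2}\le1$. Otherwise $B_\sigma(z)=B(0,\sigma)$ with $\sqrt{2d}<\sigma\le|x|$, and we apply \eqref{eq:avg} at $x$ with $R=2|x|$. The bracket is then at most one, because $\sigma^de^{-\sigma^2/4}$ decreases for $\sigma\ge\sqrt{2d}$. This proves \eqref{eq:inner}.

\textbf{Step 3: smoothing at the scale of the pair.} Put
\[
s=\delta r,\qquad \psi(z)=\langle\phi\rangle_{B(z,s)},\qquad \mathcal C=\bar B(0,|x|-s)\cap\bar B(x,2r),
\]
\[
\bar h=\delta^{-1-2d/p}\,\bar m,\qquad \eta=\delta(L^2r+\bar h),\qquad V=2Kr+\eta .
\]
For $z\in\mathcal C$ the ball $B(z,s)$ lies in $B(0,|x|)\cap B(x,3r)$, so \eqref{eq:avg} gives $\langle g\rangle_{B(z,s)}\le\delta\bar h$. Average \eqref{eq:hyp} over the pairs $(\xi+u,\xi'+u)$ with $|u|<s$, and use the Lipschitz bound on $w$. This shows that \eqref{eq:hyploc} holds throughout the convex set $\mathcal C$. In particular $|\nabla\psi|\le V$ on $\mathcal C$.

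Let $z\in\{x,x'\}$. On $(0,s]$ the function $\sigma\mapsto\langle\phi\rangle_{B_\sigma(z)}$ is Lipschitz, and it tends to $\phi(z)$ as $\sigma\to0$. By \eqref{eq:inner}, its derivative is bounded in absolute value by
\[
2\langle|\nabla\phi|\rangle_{B_\sigma(z)}\le2(2Kr+\bar m)\le2V .
\]
Hence $|\psi(\pi_s(z))-\phi(z)|\le2sV$. The points $\pi_\sigma(z)$ with $s\le\sigma\le\theta r$ lie in $\mathcal C$. Setting $b=\pi_{\theta r}(x)$ and $b'=\pi_{\theta r}(x')$, we conclude that
\begin{equation}
\label{eq:ends}
|\psi(b)-\phi(x)|\le2\theta rV,\qquad|\psi(b')-\phi(x')|\le2\theta rV,\qquad(1-2\theta)r\le|b-b'|\le r .
\end{equation}

\textbf{Step 4: the case $r<\bar h$.} Here $\eta\le\bar h$. By \eqref{eq:ends} and the bound on $\nabla\psi$, we have $|\phi(x')-\phi(x)|\le2rV$. So both $D_\phi(x',x)$ and $D_\phi(x,x')$ are at least
\[
\tfrac12r^2-2rV-Kr^2\ge\tfrac12r^2-5L\bar h^2 .
\]
This implies \eqref{eq:rigid}.

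\textbf{Step 5: the case $r\ge\bar h$.} Here $\eta\le2\cdot10^{-6}L^{-8}r$ and $V\le2Lr$. The segment $[b,b']$ lies in $\bar B(0,|x|-\theta r)\cap\bar B(x,(1+\theta)r)$, so its closed $\theta r/2$-neighborhood lies in $\mathcal C$. Divide it into $n=\lceil6L/\theta\rceil$ equal steps $e$, with nodes $z_k=b+ke$. Then
\[
3L|e|\le\frac{\theta r}{2},\qquad |e|\ge\frac{\theta r}{8L}\ge40L^4\eta .
\]
So Lemma~\ref{lem:local} applies to consecutive nodes, in both orders. With $c=1/(8L^2)$ it gives $D_\psi(z_{k+1},z_k)\ge c|e|^2$ and $D_\psi(z_k,z_{k+1})\ge c|e|^2$. Adding the two yields $(Y_1(z_{k+1})-Y_1(z_k))\cdot e\ge2c|e|^2$. Therefore
\[
D_\psi(b',b)=\sum_{k<n}\Big(D_\psi(z_{k+1},z_k)+\big(Y_1(z_k)-Y_1(z_0)\big)\cdot e\Big)\ge c|e|^2\sum_{k<n}(1+2k)=c\,|b'-b|^2 .
\]
The same bound holds for $D_\psi(b,b')$.

It remains to pass from $(\psi,b,b')$ to $(\phi,x,x')$, in either order. The quadratic term of $D$ does not decrease. By \eqref{eq:ends}, the potential terms change by at most $8L\theta r^2$. The term containing $w$ changes by at most $3K\theta r^2$. Hence both $D_\phi(x',x)$ and $D_\phi(x,x')$ are at least
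\[
\frac{(1-2\theta)^2r^2}{8L^2}-11L\theta r^2\ge\frac{r^2}{16L^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:quant}}
\label{app:quant}

Assume $\varepsilon<\infty$, and let $L=1+K$.

\textbf{Step 1: the lines nearly avoid each other.} Define
\[
\mathcal E=\int_0^1\big(|\bar F_t|+L\,|\hat v_t-v_t|\big)(X_t)\,dt .
\]
Since $X_t\sim\rho_t$, Jensen's inequality gives $\|\mathcal E\|_p\le L\varepsilon$. Integrating \eqref{eq:chain}, and then the equation $\dot X_t=v_t(X_t)$, we obtain for all $t\in[0,1]$
\begin{equation}
\label{eq:near}
|\hat v_t(X_t)-w(X_0)|\le\mathcal E,\qquad|X_t-Y_t(X_0)|\le\mathcal E .
\end{equation}
Let $g_1(x)=\sup_t|\hat v_t(Y_t(x))-w(x)|$. By \eqref{eq:near}, $g_1(X_0)\le L\mathcal E$, so $\|g_1\|_p\le L^2\varepsilon$. For all $\xi$, $\xi'$ and $t$ we have
\[
|w(\xi)-w(\xi')|\le K|Y_t(\xi)-Y_t(\xi')|+g_1(\xi)+g_1(\xi').
\]
Because $\xi=Y_t(\xi)-tw(\xi)$, the second inequality in \eqref{eq:hyp} holds with $g_1$ in place of $g$.

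\textbf{Step 2: $w$ is nearly a gradient.} By independence and Fubini's theorem, we can fix $x_1$ such that $I(\cdot,x_1)$ is $C^1$ and
\[
\int_{\R^d}\int_0^1|F_t(x_0,x_1)|^p\,dt\,\gamma(x_0)\,dx_0\le\|F\|_p^p .
\]
Let $\phi=-S_1(\cdot,x_1)$ and $g_0=|w-\nabla\phi|$. Since $\nabla I_1=0$, Lemma~\ref{lem:var} gives $g_0\le\Lambda\int_0^1|F_t|\,dt$. Hence $\|g_0\|_p\le\varepsilon$. In particular $\nabla\phi\in L^2(\gamma)$, so $\phi\in L^2(\gamma)$ by the Gaussian Poincar\'e inequality.

Proposition~\ref{th:rigid} now applies with $g=g_0+g_1$. It gives \eqref{eq:rigid} with
\begin{equation}
\label{eq:h}
\|h\|_2\le\|h\|_p\le2L^2(2L)^{C_1(1+d/p)}\varepsilon .
\end{equation}

\textbf{Step 3: comparison with the Brenier map.} Enlarge the probability space to carry a variable $Z\sim\gamma$ with $T(Z)=X_1$. This is done by sampling the optimal coupling conditionally on its second coordinate. Let $\Delta=Z-X_0$. As $Z$ and $X_0$ have the same law,
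\[
\E|X_1-X_0|^2-W_2^2=2\,\E[X_1\cdot\Delta]\ge0,\qquad \E D_\phi(Z,X_0)=-\E[U(X_0)\cdot\Delta].
\]
By \eqref{eq:near}, $\|X_1-U(X_0)\|_2\le L\varepsilon$. Together with \eqref{eq:rigid}, this gives
\[
0\le\E[X_1\cdot\Delta]\le-\frac{\|\Delta\|_2^2}{16L^2}+2\|h\|_2^2+L\varepsilon\|\Delta\|_2\le-\frac{\|\Delta\|_2^2}{32L^2}+\mathcal R,
\qquad \mathcal R=2\|h\|_2^2+8L^4\varepsilon^2 .
\]
Thus $\|\Delta\|_2^2\le32L^2\mathcal R$ and $\E|X_1-X_0|^2-W_2^2\le2\mathcal R$. Since $U$ is $L$-Lipschitz,
\[
\|U-T\|_2=\|U(Z)-X_1\|_2\le L\|\Delta\|_2+L\varepsilon .
\]
The last term of \eqref{eq:action} is a variance in time, so it is at most $\|\dot X-w(X_0)\|_2^2\le(2L\varepsilon)^2$, by \eqref{eq:near}. Hence
\[
A(I)-W_2^2\le2\mathcal R+4L^2\varepsilon^2 .
\]
Inserting \eqref{eq:h} and using $2L\le(2+K)^2$ proves \eqref{eq:main}.

Finally, let $\hat X_1$ be the time-one flow map of $\hat v$. Gronwall's inequality gives
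$|\hat X_1(X_0)-X_1|\le e^K\int_0^1|\hat v_t-v_t|(X_t)\,dt$.
Therefore $\|\hat X_1-U\|_2\le e^K\|\hat v-v\|_2+L\varepsilon$, which yields the last assertion after enlarging $C$. \hfill$\square$

\section{Proof of Proposition~\ref{th:class}}
\label{app:class}

Consider the one-form $\alpha=\hat v_t\cdot dx-\frac12|\hat v_t|^2dt$. It is closed if and only if $\omega=0$ and $a=0$.

Fix $x_1$ such that the map $\Gamma(t,x_0)=(t,I_t(x_0,x_1))$ is $C^1$, maps $(0,1)\times\R^d$ onto itself, and has $F=0$ identically. Let $\Sigma(t,x_0)=S_t(x_0,x_1)-S_1(x_0,x_1)$. By \eqref{eq:S} and Lemma~\ref{lem:var},
\[
\partial_t\Sigma=\hat v_t(I_t)\cdot\partial_tI_t-\tfrac12|\hat v_t(I_t)|^2,\qquad\nabla_{x_0}\Sigma=\nabla I_t^{\top}\hat v_t(I_t).
\]
That is, $d\Sigma=\Gamma^*\alpha$. Sard's theorem holds for $C^1$ maps between spaces of equal dimension, so almost every point of $(0,1)\times\R^d$ has a preimage at which $\Gamma$ is a local diffeomorphism. Near such a point $\alpha=d(\Sigma\circ\Gamma^{-1})$. By continuity $d\alpha=0$ everywhere, and $\hat v$ is an optimal field.

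Now let $u$ be any $K$-Lipschitz optimal field, and let $L=1+K$. Its trajectories are straight, so \eqref{eq:straight} and \eqref{eq:inverse} hold for $u$ and all $t\in[0,1]$. It follows that $\id+u_0=\nabla\Phi$ with $L^{-1}\Id\le\nabla^2\Phi\le L\,\Id$.

The closed form associated with $u$ has a potential $\varphi_t(x)$ with $\varphi_0=\Phi-\frac12|x|^2$. Integrating along trajectories gives $\varphi_1=\frac12|x|^2-\Phi^*$, where $\Phi^*$ is the Legendre transform. Hence $G(I,u)=-2\,\E[\varphi_1(x_1)-\varphi_0(x_0)]$. As in \citep{ofm} for linear interpolants, the objective reduces to the dual of optimal transport:
\[
G(I,u)+W_2^2=2\,\E\big[\Phi(x_0)+\Phi^*(T(x_0))-x_0\cdot T(x_0)\big].
\]
The expression in brackets is the Bregman divergence of $\Phi^*$ between $T(x_0)$ and $\nabla\Phi(x_0)$. Since $L^{-1}\Id\le\nabla^2\Phi^*\le L\,\Id$,
\[
L^{-1}\|\id+u_0-T\|_2^2\le G(I,u)+W_2^2\le L\,\|\id+u_0-T\|_2^2 .
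\]
Apply the lower bound to $\hat v$ and the upper bound to $u$, and use $G(I,\hat v)\le G(I,u)$. \hfill$\square$

\end{document}
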